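\documentclass[a4paper,oneside]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{Sharp step size conditions for the method of alternating resolvents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

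\begin{abstract}
The method of alternating resolvents converges weakly to a common zero of two maximal monotone operators when its step sizes stay away from zero. For one operator, Br\'ezis and Lions showed that $\sum\lambda_n^2=\infty$ is enough. We prove that their theorem fails for two operators, and we find the condition that replaces it. If the step sizes are bounded and vary by a bounded factor on dyadic intervals, then the method converges for all pairs of operators if and only if $\inf_n\lambda_n^2\sum_{k\le n}\lambda_k^2>0$. The step sizes $n^{-a}$ and $n^{-b}$ work exactly when $a,b\le 1/4$. For subdifferentials and arbitrary nonincreasing step sizes the exact threshold is $1/n$. We also obtain a quasi-rate of asymptotic regularity and, for constant steps, the optimal rate.
\end{abstract}

\section{Introduction}

The subject of this paper is how fast the step sizes in the method of alternating resolvents may tend to zero.

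Consider maximal monotone operators $\A$ and $\B$ on a real Hilbert space $H$ which have a common zero. Given $x_1\in H$ and positive step sizes $(\beta_n)$, $(\mu_n)$, the method is
\begin{equation}\label{AR}\tag{\textsf{AR}}
y_n=J^{\A}_{\beta_n}(x_n),\qquad x_{n+1}=J^{\B}_{\mu_n}(y_n)\qquad(n\ge1).
\end{equation}
We call the pair $(\beta_n),(\mu_n)$ \emph{admissible} if $(x_n)$ converges weakly to a common zero for all such $H,\A,\B$ and $x_1$.

Constant step sizes are admissible \cite{BCR}, and so are step sizes bounded away from zero \cite{BM}. Strong convergence can fail even for projections \cite{Hu}. This led Boikanyo and Moro\c{s}anu to anchored versions of \eqref{AR}, for which Dinis and Pinto \cite{DP} obtained rates of metastability and quasi-rates of asymptotic regularity. A positive lower bound on the step sizes is assumed throughout their analysis. For vanishing step sizes, the classical theorems of Lions \cite{Li} and Passty \cite{Pa} concern weighted averages of the iterates.

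With a single operator the question has been settled since 1978.

\begin{theorem}[Br\'ezis and Lions \cite{BL}]\label{t:BL}
Let $\A$ be maximal monotone with a zero. If $\sum\lambda_n^2=\infty$, then $x_{n+1}=J^\A_{\lambda_n}(x_n)$ converges weakly to a zero of $\A$. If $\A$ is a subdifferential, then $\sum\lambda_n=\infty$ suffices.
\end{theorem}

Both conditions are necessary, as a rotation of the plane by a right angle and the identity show. In finite dimension the first condition remains sufficient for \eqref{AR} with $\beta_n=\mu_n=\lambda_n$ (see Section~\ref{s:final}). We show that in Hilbert space neither half of Theorem~\ref{t:BL} extends to two operators.

A positive sequence $(\lambda_n)$ is \emph{doubling} if there is $K\ge2$ such that $K^{-1}\le\lambda_l/\lambda_n\le K$ whenever $n\le l\le 2n$. Such a sequence need not be monotone, and $\lambda_{n+1}/\lambda_n$ need not tend to $1$. Our main result is the following.

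\begin{theorem}\label{t:main}
Let $(\lambda_n)$ be bounded and doubling. The step sizes $\beta_n=\mu_n=\lambda_n$ are admissible if and only if
\begin{equation}\label{C}\tag{$C$}
\inf_{n}\ \lambda_n^2\sum_{k=1}^n\lambda_k^2>0.
\end{equation}
\end{theorem}

The same criterion holds for any number $m\ge2$ of operators, whose order may change from one cycle to the next. For $\lambda_n=n^{-a}$ it reads $a\le1/4$, where Theorem~\ref{t:BL} has $a\le1/2$. The exponent persists for two different sequences if they vary slowly, whereas no decay at all can be permitted if they are arbitrary.

\begin{theorem}\label{t:two}
\begin{enumerate}[$(i)$]
\item If $\beta_{n+1}/\beta_n$ and $\mu_{n+1}/\mu_n$ are $1+O(1/n)$ and $\inf_n n^{1/4}\min\{\beta_n,\mu_n\}>0$, then the pair is admissible.
\item If one of the two sequences is $o(n^{-1/4})$, then the pair is not admissible.
\item For every positive sequence $\ell_n\to0$ there is a non-admissible pair with $\beta_n,\mu_n\ge\ell_n$ and $\frac12\le\beta_n/\mu_n\le2$.
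\end{enumerate}
In particular, $(n^{-a}),(n^{-b})$ is admissible if and only if $\max\{a,b\}\le1/4$.
\end{theorem}

The second half of Theorem~\ref{t:BL} has the following counterpart. It excludes, for example, the step sizes $1/(n\log(n+1))$.

\begin{theorem}\label{t:convex}
Let $(\beta_n)$ and $(\mu_n)$ be nonincreasing. Then \eqref{AR} converges weakly to a common zero for all starting points and all pairs of subdifferentials of proper lower semicontinuous convex functions with a common minimizer if and only if $\inf_n n\min\{\beta_n,\mu_n\}>0$.
\end{theorem}

The proof of Theorem~\ref{t:BL} rests on the monotonicity of $\norm{x_n-x_{n+1}}/\lambda_n$, which is lost for two operators. In its place we let two independent random particles travel along the orbit. Their indices spread out, while their positions in $H$ stay close. This argument is related to Kobayashi's two-index estimate \cite{Ko}, and to the random walks used for the Krasnosel'ski\u{\i}--Mann iteration in \cite{BB,CSV}.

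For the counterexamples we prescribe an operator along a curve and then extend it. That idea goes back to examples of weak but not strong convergence \cite{GL,Ba,Hu} (see \cite{BT} for a recent one), and the use of a curve lying slightly above a hyperplane is Hundal's. The new feature here is that the curve returns infinitely often to the same point, so that even weak convergence fails.

Section~\ref{s:prelim} collects notation and lemmas. Section~\ref{s:conv} contains the convergence results and the quantitative bounds. The counterexamples needed for Theorems~\ref{t:main} and~\ref{t:two} are built in Section~\ref{s:div}, and Theorem~\ref{t:convex} is proved in Section~\ref{s:convex}. Section~\ref{s:final} discusses the hypotheses.

\section{Preliminaries}\label{s:prelim}

\subsection{Monotone operators and resolvents}

Our reference for monotone operators is \cite{BC}. We write $J^\A_\lambda=(\Id+\lambda\A)^{-1}$ and $J^\A=J^\A_1$. Both $J^\A_\lambda$ and $\Id-J^\A_\lambda$ are firmly nonexpansive, and $a\in\A(v)$ is equivalent to $v=J^\A_\lambda(v+\lambda a)$. It follows that
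\begin{align}
\norm{x-J^\A(x)}&\le\norm{x-v}+\norm{a}\qquad\text{if }a\in\A(v),\label{e:res}\\
\norm{J^\A_{\lambda'}(x)-J^\A_\lambda(x)}&\le|1-\lambda'/\lambda|\,\norm{x-J^\A_\lambda(x)}.\label{e:change}
\end{align}

Let $\A_1,\dots,\A_m$ be maximal monotone with a common zero $p$. Suppose that $x_{n+1}$ is obtained from $x_n$ by applying one resolvent of each operator, in some order. We denote by $D_n$ the sum of the lengths of these $m$ displacements, and we fix $R\ge\norm{x_1-p}$. Firm nonexpansiveness and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:energy}
D_n^2\le m\left(\norm{x_n-p}^2-\norm{x_{n+1}-p}^2\right),\qquad\text{so}\qquad\sum_nD_n^2\le mR^2.
\end{equation}
In particular, $(x_n)$ is Fej\'er monotone with respect to the set of common zeros. It therefore converges weakly to a common zero as soon as all its weak cluster points are common zeros \cite[Theorem~5.5]{BC}.

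\subsection{Quantitative notions}

\begin{definition}
Put $\res(x):=\max_s\norm{x-J^{\A_s}(x)}$. The sequence $(x_n)$ is \emph{asymptotically regular} if $\res(x_n)\to0$. Following \cite{DP}, a \emph{quasi-rate of asymptotic regularity} is a functional $\Gamma$ such that
\[
\forall k\in\N\ \forall f:\N\to\N\ \exists n\le\Gamma(k,f)\ \forall l\in[n,f(n)]\ \left(\res(x_l)\le\frac1{k+1}\right).
\]
\end{definition}

By the demiclosedness principle and the previous subsection, asymptotic regularity implies weak convergence to a common zero.

For a positive sequence $(\lambda_n)$ we write $S_n:=\sum_{k\le n}\lambda_k^2$. The obstruction to convergence will be the following.

\begin{definition}
The sequence $(\lambda_n)$ \emph{has windows} if for every $\varepsilon>0$ there are finite intervals $W\subset\N$, starting arbitrarily late, such that
\[
\sum_{n\in W}\lambda_n^2\le\varepsilon\qquad\text{and}\qquad S_{\max W}\le\varepsilon\Big(\sum_{n\in W}\lambda_n\Big)^2.
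\]
\end{definition}

Admissibility, condition \eqref{C} and the existence of windows are unaffected if the step sizes are multiplied by a constant. Bounded step sizes may thus be assumed to be at most $1$.

\subsection{Technical lemmas}

\begin{lemma}\label{l:doubling}
Let $(\lambda_n)\subset(0,1]$ be doubling with constant $K$, and put $\delta:=1/(1+2\log_2K)$ and $K_0:=K^2+1$. Then $S_n\le K_0n\lambda_n^{2\delta}$. If moreover $\lambda_n^2S_n\ge c$ for all $n$, where $0<c\le1$, then
\[
S_n\ge\sqrt{cn}\qquad\text{and}\qquad\frac{S_n}{(n\lambda_n)^2}\le\frac{K_0^2}{c}\,n^{-\delta}.
\]
\end{lemma}
\begin{proof}
With $a=\log_2K$ we have $\lambda_k\le K(n/k)^a\lambda_n$ for $k\le n$. Let $u=\lambda_n^{2\delta}$. The terms with $k\le un$ contribute at most $un$ to $S_n$, and the others at most $nK^2u^{-2a}\lambda_n^2=K^2un$. This is the first claim. Next, $S_n^2\ge\sum_{k\le n}\lambda_k^2S_k\ge cn$. Finally $c\le K_0n\lambda_n^{2+2\delta}$, whence
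\[
\frac{S_n}{(n\lambda_n)^2}\le\frac{K_0}{n}\lambda_n^{2\delta-2}\le\frac{K_0}{n}\Big(\frac{K_0n}{c}\Big)^{\frac{1-\delta}{1+\delta}}\le\frac{K_0^2}{c}n^{-\delta}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:windows}
Let $\sum\lambda_n=\infty$. Then $(\lambda_n)$ has windows if $(a)$ $\lambda_n=o(n^{-1/4})$, or if $(b)$ it is bounded and doubling and \eqref{C} fails.
\end{lemma}
\begin{proof}
If $(S_n)$ is bounded, sufficiently late and long intervals will do. Assume that $S_n\to\infty$ and fix $\varepsilon\in(0,1)$. Let $W_n$ be the shortest interval starting at $n$ on which $\sum\lambda_k^2\ge\varepsilon$. It suffices to find arbitrarily large $n$ with
\begin{equation}\label{e:small}
\lambda_k\le\varepsilon^2/\sqrt{S_n}\qquad(k\in W_n).
\end{equation}
Indeed, once $S_n\ge2$ this gives $\sum_{W_n}\lambda_k^2\le2\varepsilon$, $\sum_{W_n}\lambda_k\ge\sqrt{S_n}/\varepsilon$ and $S_{\max W_n}\le2S_n$.

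Put $P_n:=\lambda_n\sqrt{S_n}$. If $P_n\le\varepsilon^2$ eventually, then \eqref{e:small} holds for all large $n$. This covers $(a)$, where $P_n\to0$. In the remaining part of case $(b)$ we have $P_n>\varepsilon^2$ infinitely often, $\liminf P_n=0$ and $P_{n+1}\ge P_n/K$. Hence $\varepsilon^2/K^2\le P_n\le\varepsilon^2/K$ for infinitely many $n$. Along these indices $\lambda_n\to0$, so $n\lambda_n^2=nP_n^2/S_n\to\infty$ by Lemma~\ref{l:doubling}. By the doubling property, $W_n\subset[n,2n]$ for large such $n$. Then $\lambda_k\le K\lambda_n$ on $W_n$, which gives \eqref{e:small}.
\end{proof}

\begin{lemma}\label{l:density}
A finite sum of independent exponential random variables, of total variance $\sigma^2>0$, has a density bounded by $1/\sigma$.
\end{lemma}
\begin{proof}
The density is a convolution of log-concave densities and so is log-concave. A log-concave density on $\R$ of variance $1$ is bounded by $1$ \cite[Lemma~5.5]{LV}.
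\end{proof}

\section{Convergence of \texorpdfstring{\eqref{AR}}{AR}}\label{s:conv}

\subsection{A common step size}

In this subsection there are $m$ operators, and all resolvents in the $n$-th cycle have step size $\lambda_n$. Let $v_n^s$ be the point produced by the resolvent of $\A_s$ in that cycle, and let $v_n^s+\lambda_na_n^s$ be the point to which it was applied. With $F_n:=\sum_sa_n^s$ we have
\[
a_n^s\in\A_s(v_n^s),\qquad x_{n+1}=x_n-\lambda_nF_n,\qquad\lambda_n\sum_s\norm{a_n^s}=D_n,\qquad\norm{x_n-v_n^s}\le D_n.
\]

\begin{lemma}\label{l:step}
For indices $i,j$ let $\pi:=\lambda_j/(\lambda_i+\lambda_j)$ and $\pi':=1-\pi$. Then
\[
\pi\norm{x_{i+1}-x_j}^2+\pi'\norm{x_i-x_{j+1}}^2\le\norm{x_i-x_j}^2+3(\pi D_i^2+\pi'D_j^2)+2D_iD_j.
\]
\end{lemma}
\begin{proof}
Summing the inequalities $\ip{a_i^s-a_j^s,v_i^s-v_j^s}\ge0$ over $s$, we obtain
\[
\ip{F_i-F_j,x_i-x_j}\ge-(D_i/\lambda_i+D_j/\lambda_j)(D_i+D_j).
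\]
Since $\pi\lambda_i=\pi'\lambda_j$, the left-hand side of the claim exceeds $\norm{x_i-x_j}^2$ by at most
\[
-2\pi\lambda_i\ip{F_i-F_j,x_i-x_j}+\pi D_i^2+\pi'D_j^2\le2(\pi D_i+\pi'D_j)(D_i+D_j)+\pi D_i^2+\pi'D_j^2.\qedhere
\]
\end{proof}

The next estimate is the main step in the proof of convergence.

\begin{proposition}\label{p:key}
Let $(\lambda_n)\subset(0,1]$ be doubling with constant $K$, and let $\lambda_n^2S_n\ge c$ for all $n$, where $0<c\le1$. There are $C_0,q_0\in\N$, depending only on $K$ and $c$, such that
\[
\res(x_n)^2\le C_0\sum_{k=q}^{4n}D_k^2\qquad\text{whenever }q\ge q_0\text{ and }n\ge4q^2/c.
\]
\end{proposition}
\begin{proof}
Let $E_l,E'_l$ $(l\ge q)$ be independent exponential variables of mean $1$. For $k\ge q$ put
\[
T_k:=\sum_{l=q}^{k-1}\lambda_lE_l,\qquad T'_k:=\sum_{l=q}^{k-1}\lambda_lE'_l.
\]
These tend to infinity almost surely, because $\sum\lambda_l=\infty$. A first particle occupies the index $k$ during $[T_k,T_{k+1})$, and a second one during $[T'_k,T'_{k+1})$.

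\emph{The two indices remain comparable.} Let $\Omega$ be the event that $T_{2k}>T'_k$ and $T'_{2k}>T_k$ for all $k\in\{2q,4q,8q,\dots\}$. The variable $T_{2k}-T'_k$ has mean at least $k\lambda_{2k}/K$ and variance at most $2S_{2k}$. By Chebyshev's inequality and Lemma~\ref{l:doubling},
\[
\Prob(T_{2k}\le T'_k)\le8K^2K_0^2c^{-1}(2k)^{-\delta}.
\]
Summing a geometric series, we find $q_0$ such that $\Prob(\Omega)\ge1/2$ for $q\ge q_0$. On $\Omega$ the indices $i,j$ of the particles always satisfy
\begin{equation}\label{e:comp}
\max\{i,j\}<4\min\{i,j\}.
\end{equation}
Indeed, the smaller index lies in $[k/2,k)$ for one of the above values of $k$, and then the other particle has not reached $2k$.

\emph{The two positions remain close.} The exponential distribution is memoryless, so the successive pairs of indices form a Markov chain starting at $(q,q)$. It moves from $(i,j)$ to $(i+1,j)$ or $(i,j+1)$ with the probabilities $\pi,\pi'$ of Lemma~\ref{l:step}. Stop the chain when $i=n$ or \eqref{e:comp} fails. This takes a bounded number of moves, and both indices stay at most $4n$. Before stopping we have $\pi,\pi'\ge1/(1+K^2)$, and so
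\[
2D_iD_j\le(1+K^2)(\pi D_i^2+\pi'D_j^2).
\]
Put $Q_i:=\sum_{k=i}^{4n}D_k^2$. The expected decrease of $Q_i+Q_j$ in one move is $\pi D_i^2+\pi'D_j^2$. By Lemma~\ref{l:step},
\[
\norm{x_i-x_j}^2+(K^2+4)(Q_i+Q_j)
\]
is a nonnegative supermartingale along the stopped chain. On $\Omega$ the chain stops at $(n,Y)$, where $Y$ is the index of the second particle at time $T_n$. Hence
\begin{equation}\label{e:close}
\E\left[1_\Omega\norm{x_n-x_Y}^2\right]\le2(K^2+4)Q_q.
\end{equation}

\emph{The index $Y$ is spread out.} Since $S_n\ge\sqrt{cn}\ge2q$, the variance $\sigma^2$ of $T_n$ is at least $S_n-q\ge S_n/2$. Conditioning on the second particle and using Lemma~\ref{l:density}, we get
\[
\Prob(Y=l)=\Prob(T'_l\le T_n<T'_{l+1})\le\lambda_l/\sigma.
\]
On $\Omega$ only values $l\ge q$ with $n/4<l<4n$ occur, and for these $\lambda_l\sigma\ge K^{-2}\sqrt{c/2}$. Therefore
\begin{equation}\label{e:spread}
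\E\left[1_\Omega D_Y^2/\lambda_Y^2\right]\le K^2\sqrt{2/c}\;Q_q.
\end{equation}

By \eqref{e:res}, $\res(x_n)\le\norm{x_n-x_l}+2D_l/\lambda_l$ for every $l$. Take $l=Y$, square, and integrate over $\Omega$. The proposition follows from \eqref{e:close}, \eqref{e:spread} and $\Prob(\Omega)\ge1/2$.
\end{proof}

\begin{corollary}\label{c:conv}
Under the hypotheses of Proposition~\ref{p:key}, $(x_n)$ is asymptotically regular and converges weakly to a common zero. A quasi-rate of asymptotic regularity is $\Gamma(k,f):=n_I$, where
\[
I:=\lceil C_0mR^2(k+1)^2\rceil,\qquad n_i:=\lceil4q_i^2/c\rceil,\qquad q_{i+1}:=4\max\{n_i,f(n_i)\}+1.
\]
\end{corollary}
\begin{proof}
For all $q\ge q_0$ we have $\limsup\res(x_n)^2\le C_0\sum_{l\ge q}D_l^2$, so the first claim follows from \eqref{e:energy}. By \eqref{e:energy} again, the sum of $D_l^2$ over $[q_i,q_{i+1})$ is at most $1/(C_0(k+1)^2)$ for some $i\le I$. Apply the proposition with $q=q_i$ to each index in $[n_i,f(n_i)]$.
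\end{proof}

\subsection{Asymptotic regularity for two sequences of step sizes}

We return to \eqref{AR}, so that $D_n=\norm{x_n-y_n}+\norm{y_n-x_{n+1}}$. Slowly varying step sizes allow a direct argument, which gives a full rate.

\begin{proposition}\label{p:smooth}
Assume that $|1-\beta_{n+1}/\beta_n|$ and $|1-\mu_{n+1}/\mu_n|$ are at most $M/n$ for all $n$. Then
\[
D_n\le\sqrt{8(1+M)}\,R\,n^{-1/4},\qquad D_n=o(n^{-1/4}),\qquad\res(x_n)\le\Big(1+\frac1{\min\{\beta_n,\mu_n\}}\Big)D_n.
\]
\end{proposition}
\begin{proof}
Let $\Delta_n:=\norm{x_{n+1}-x_n}\le D_n$. Nonexpansiveness and \eqref{e:change} give
\[
\Delta_{n+1}\le\Delta_n+\norm{J^\A_{\beta_{n+1}}(x_n)-y_n}+\norm{J^\B_{\mu_{n+1}}(y_n)-x_{n+1}}\le\Delta_n+MD_n/n.
\]
Put $Q:=\sum_{n/2\le k\le n}D_k^2$ and choose $l\in[n/2,n]$ with $D_l\le\sqrt{2Q/n}$. By Cauchy--Schwarz,
\[
\Delta_n\le D_l+M\sum_{k=l}^{n-1}D_k/k\le(1+M)\sqrt{2Q/n}.
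\]
By \eqref{e:energy} we have $D_n^2\le4R\Delta_n$, $Q\le2R^2$, and $Q\to0$ as $n\to\infty$. This proves the first two claims. The third follows from \eqref{e:res}.
\end{proof}

\begin{remark}
The order $n^{-1/4}$ of the uniform bound is optimal, even for linear operators and $\beta_n=\mu_n=1$. On $\ell^2(\mathbb Z)$ let $J^\A$ be the projection onto the sequences supported in $\{k\ge0\}$, and let $(J^\B x)(k)=(x(k)+x(k+1))/2$. Both maps are firmly nonexpansive, hence resolvents. Given $n\ge1$, start from the unit vector $x_1(k)=\binom nk\binom{2n}n^{-1/2}$. Then $y_{n+1}(0)=2^{-n}\binom{2n}n^{1/2}\ge(4n)^{-1/4}$, so
\[
\res(x_{n+2})\ge x_{n+2}(-1)=y_{n+1}(0)/2\ge n^{-1/4}/\sqrt8.
\]
\end{remark}

\section{Divergence of \texorpdfstring{\eqref{AR}}{AR}}\label{s:div}

\subsection{A recurrent curve}

Fix a smooth even function $\xi\ge0$ of norm $1$ in $L^2(\R)$, supported in $[-1,1]$ and nonincreasing on $[0,\infty)$. Write $\xi_t:=\xi(\cdot-t)$, $g(u):=\ip{\xi_u,\xi_0}$ and $\omega:=\norm{\xi'}$. The function $g$ is smooth and even, it vanishes for $|u|\ge2$, and $|g''|\le\omega^2=-g''(0)$. It is nonincreasing on $[0,\infty)$, since $\xi$ is a mixture of indicators of symmetric intervals. We can therefore write
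\[
g'(u)=-\omega^2u\,a(u),\qquad\text{where }a\text{ is even},\quad0\le a\le1,\quad a(u)=1+O(u^2).
\]

Let $V:=L^2(\R)\oplus\R w$ and $H:=V\oplus\R\e$ be orthogonal sums, with $\norm w=\norm\e=1$, and let $P$ be the projection onto $V$. Given \emph{return times} $t_1<t_2<\cdots$ with $t_1\ge5$ and $t_{j+1}-t_j\ge10$, define
\[
\gamma(t):=\xi_t+\sum_jg(t-t_j)(w-\xi_{t_j})\in V.
\]
Locally $\gamma(t)$ is the image of $\xi_t$ under a linear isometry. Hence $\norm\gamma=1$, $\norm{\gamma'}=\omega$ and $\norm{\gamma''}=\norm{\xi''}$. Moreover $\gamma(t_j)=w$ and $\gamma(t_j+5)\perp w$. As the vectors $\xi_{t_j}$ are orthonormal,
\[
\ip{\gamma(t),\gamma(\tau)}=g(t-\tau)+\sum_{i\ne j}g(t-t_j)g(\tau-t_i).
\]
Call $(t,\tau)$ \emph{exceptional} if $|t-t_j|<2$ and $|\tau-t_i|<2$ for some $i\ne j$. All other pairs satisfy
\begin{equation}\label{e:gram}
\ip{\gamma(t),\gamma(\tau)}=g(t-\tau),\qquad\ip{\gamma'(t),\gamma(\tau)}=g'(t-\tau).
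\end{equation}

Fix a smooth $\chi:\R\to[0,1]$ which equals $1$ on $[-2,2]$ and vanishes outside $(-3,3)$. There is a constant $C\ge\max\{1,\omega,\norm{\xi''}\}$ such that for all $u,v\in\R$
\begin{equation}\label{e:C}
\max\Big\{(\chi(v+u)-\chi(v))^2,\ \ 1-a(u),\ \ \chi(v)+\chi'(v)u\,a(u)-\chi(v+u)\Big\}\le C(1-g(u)).
\end{equation}
Indeed, the three expressions are $O(\min\{1,u^2\})$ uniformly in $v$, while $1-g(u)$ is at least a positive multiple of $\min\{1,u^2\}$. Choose $\eta_0>0$ with $C\eta_0+\sqrt{\eta_0}\le1/4$. These constants do not depend on the return times.

The point of the next lemma is that errors in the direction $\e$ only need to be square summable.

\begin{lemma}\label{l:shadow}
Let $\B$ be maximal monotone on $H$, let $0=\theta_0<\theta_1<\cdots$ tend to infinity, and put $r_n:=\theta_n-\theta_{n-1}$. Suppose that $h_n,\kappa_n\in\R$ and $v_n\in V$ satisfy
\[
-\frac{r_n}{\mu_n}\gamma'(\theta_n)+v_n-\kappa_n\e\in\B\big(\gamma(\theta_n)+h_n\e\big)\qquad(n\ge1)
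\]
and
\begin{equation}\label{e:budget}
\sum_{n\ge1}\Big(r_n^2+\mu_n\norm{v_n}+(h_n-\mu_n\kappa_n)^2\Big)\le\eta_0.
\end{equation}
Then the sequence $y_1=\gamma(0)$, $y_{n+1}=PJ^\B_{\mu_n}(y_n)$ does not converge weakly.
\end{lemma}
\begin{proof}
Put $\varepsilon_n:=Cr_n^2+\mu_n\norm{v_n}$ and $\delta_n:=h_n-\mu_n\kappa_n$. By Taylor's formula, $\gamma(\theta_n)+h_n\e=J^\B_{\mu_n}(p_n+\delta_n\e)$ for a point $p_n\in V$ within $\varepsilon_n$ of $\gamma(\theta_{n-1})$. Since $y_n\in V$ and $PJ^\B_{\mu_n}$ is nonexpansive,
\[
\norm{y_{n+1}-\gamma(\theta_n)}^2\le\big(\norm{y_n-\gamma(\theta_{n-1})}+\varepsilon_n\big)^2+\delta_n^2.
\]
By induction, $\norm{y_{n+1}-\gamma(\theta_n)}\le\sum_{k\le n}\varepsilon_k+(\sum_{k\le n}\delta_k^2)^{1/2}\le1/4$. Since $r_n\to0$ and $\theta_n\to\infty$, it follows that $\limsup\ip{y_n,w}\ge3/4$ and $\liminf\ip{y_n,w}\le1/4$.
\end{proof}

\begin{remark}\label{r:roles}
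Let $\A$ be the subdifferential of the indicator function of $V$. Then $J^\A_\beta=P$ for all $\beta$. If $0\in\B(0)$, the lemma thus gives a weakly divergent instance of \eqref{AR}, whatever $(\beta_n)$ is. Exchanging the two operators exchanges the roles of $(\beta_n)$ and $(\mu_n)$.
\end{remark}

\subsection{Step sizes with windows}

\begin{proposition}\label{p:windows}
If $(\beta_n)$ or $(\mu_n)$ has windows, then \eqref{AR} fails to converge weakly for some starting point and some maximal monotone operators with a common zero.
\end{proposition}
\begin{proof}
By Remark~\ref{r:roles} we may assume that $(\mu_n)$ has windows. Start with $N_0=0$ and $\hat h_0=\hat\kappa_0=s_0=1$. For $j\ge1$ make the following choices, in this order.
\begin{enumerate}[(1)]
\item Put $\hat\kappa_j:=\max\{2\hat\kappa_{j-1},\,8C/\hat h_{j-1}\}$.
\item Using the windows, choose $W_j=(M_j,N_j]$ with $M_j\ge N_{j-1}$ such that $s_j:=10/\sum_{W_j}\mu_n$ satisfies
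\[
s_j\le s_{j-1},\qquad s_j^2\sum_{n\le N_j}\mu_n^2+\hat\kappa_j^2\sum_{n\in W_j}\mu_n^2\le\eta_02^{-j-1}.
\]
\item Choose $0<\hat h_j\le\hat h_{j-1}/2$ so small that $\rho_j:=C\hat h_j\hat\kappa_j$ satisfies $N_j\hat h_j^2+\rho_j\sum_{n\le N_j}\mu_n\le\eta_02^{-j-1}$.
\end{enumerate}
Let $r_n:=\mu_ns_j$ for $N_{j-1}<n\le N_j$, and put $\theta_n:=r_1+\dots+r_n$, $u_j:=\theta_{N_j}$ and $t_j:=u_j-5$. Then $\theta_{M_j}=u_j-10\ge u_{j-1}$, so the $t_j$ can serve as return times. For $t$ in the \emph{stretch} $(u_{j-1},u_j]$ define
\[
s(t):=s_j,\qquad\rho(t):=\rho_j,\qquad h(t):=\hat h_j\chi(t-t_j),\qquad\kappa(t):=\hat\kappa_j\chi(t-t_j),
\]
\[
z(t):=\gamma(t)+h(t)\e,\qquad b(t):=-s(t)\gamma'(t)+\rho(t)\gamma(t)-\kappa(t)\e.
\]

We claim that the pairs $(z(t),b(t))$ with $t>0$, together with $(0,0)$, form a monotone set. First, $\ip{b(t),z(t)}=\rho(t)-\kappa(t)h(t)\ge0$. For $t>\tau$ we have $\ip{b(t)-b(\tau),z(t)-z(\tau)}=X_1+X_2+X_3$, where
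\begin{align*}
X_1&=s(t)\ip{\gamma'(t),\gamma(\tau)}+s(\tau)\ip{\gamma'(\tau),\gamma(t)},\\
X_2&=(\rho(t)+\rho(\tau))\big(1-\ip{\gamma(t),\gamma(\tau)}\big)\ge0,\\
X_3&=(\kappa(t)-\kappa(\tau))(h(\tau)-h(t)).
\end{align*}
If $(t,\tau)$ is exceptional, with indices $j>i$, then $X_1\ge-2C$ and
\[
X_3=(\hat\kappa_j-\hat\kappa_i)(\hat h_i-\hat h_j)\ge\hat\kappa_j\hat h_{j-1}/4\ge2C.
\]
Otherwise \eqref{e:gram} gives $X_1=(s(t)-s(\tau))g'(t-\tau)\ge0$, both factors being nonpositive. It remains to check that $X_2+X_3\ge0$, and there are three cases.
\begin{itemize}
\item If $t$ and $\tau$ lie in the same stretch $(u_{j-1},u_j]$, then $X_3\ge-\rho_j(1-g(t-\tau))\ge-X_2$ by \eqref{e:C}.
\item If they lie in different stretches and $t-\tau<2$, then $h$ and $\kappa$ vanish at both points, so $X_3=0$.
\item If $t-\tau\ge2$, then $X_2=\rho(t)+\rho(\tau)\ge\kappa(t)h(t)+\kappa(\tau)h(\tau)\ge-X_3$.
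\end{itemize}
This proves the claim.

Let $\B$ be a maximal monotone extension of this set. We use Lemma~\ref{l:shadow} with $h_n=h(\theta_n)$, $\kappa_n=\kappa(\theta_n)$ and $v_n=\rho(\theta_n)\gamma(\theta_n)$. Outside the windows $h_n=\kappa_n=0$, and on $W_j$ we have $(h_n-\mu_n\kappa_n)^2\le\hat h_j^2+\mu_n^2\hat\kappa_j^2$. By (2) and (3), the indices in $(N_{j-1},N_j]$ contribute at most $\eta_02^{-j}$ to the sum in \eqref{e:budget}. Hence the lemma applies.
\end{proof}

\subsection{Step sizes with an oscillating ratio}

When the ratio $\beta_n/\mu_n$ can be switched at will, it can be used to steer the orbit.

\begin{proposition}\label{p:ratio}
Let $\lambda_n\to0$ and $\sum\lambda_n=\infty$. There are bounded skew-symmetric linear operators $\A,\B$ on $\ell^2$ and choices $(\beta_n,\mu_n)\in\{(2\lambda_n,\lambda_n),(\lambda_n,2\lambda_n)\}$ for which some orbit of \eqref{AR} does not converge weakly.
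\end{proposition}
\begin{proof}
Let $(e_k)_{k\ge0}$ be the standard basis. Define $U_ke_k=e_{k+1}$, $U_ke_{k+1}=-e_k$, and $U_ke_l=0$ for all other $l$. For $0<\varepsilon\le1/\sup\lambda_n$ put
\[
F_0:=\varepsilon\sum_{k\text{ even}}2^{-k}U_k,\quad F_1:=\varepsilon\sum_{k\text{ odd}}2^{-k}U_k,\quad\A:=\frac{2F_0-F_1}3,\quad\B:=\frac{2F_1-F_0}3.
\]
The two choices of step sizes give $\beta_n\A+\mu_n\B=\lambda_nF_i$ with $i=0$ and $i=1$ respectively. We call $i$ the type of the step.

Let $x$ be a unit vector in the plane spanned by $e_k$ and $e_{k+1}$. Any product of two factors from $\{\A,\B\}$ maps $x$ to a vector of norm $O(\varepsilon^24^{-k})$. By the identities $J^\A_\beta=\Id-\beta J^\A_\beta\A=\Id-\beta\A+\beta^2J^\A_\beta\A^2$ and their analogues for $\B$, a step of type $i$ maps $x$ to
\[
\exp(-\lambda_nF_i)x+O(\lambda_n^2\varepsilon^24^{-k}),
\]
with an absolute constant. If $i\equiv k\pmod2$, the main term is a rotation of that plane through the angle $\lambda_n\varepsilon2^{-k}$. Take steps of this type until the total angle first reaches $\pi/2$. This maps $e_k$ to $\pm e_{k+1}$ and $e_{k+1}$ to $\pm e_k$, up to an error $O(\lambda^*\varepsilon2^{-k})$, where $\lambda^*$ is the largest $\lambda_n$ used. Successive errors at most add up, by nonexpansiveness.

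Choose $k_j\ge1$ with $\lambda_n\le2^{-j}$ for all $n\ge k_j$. Starting from $e_0$, move in this way through the basis up to $\pm e_{k_1}$, back to $\pm e_0$, up to $\pm e_{k_2}$, and so on. The first ascent has error $O(\varepsilon\sup\lambda_n)$. The $j$-th descent and the following ascent take place after at least $k_j$ steps, so they have error $O(\varepsilon2^{-j})$. For small $\varepsilon$ the total error is at most $1/4$. Then $|\ip{x_n,e_0}|$ is infinitely often at least $3/4$ and infinitely often at most $1/4$.
\end{proof}

\subsection{Proofs of Theorems~\ref{t:main} and~\ref{t:two}}

A pair with $\sum\mu_n<\infty$ is not admissible, as $\A=0$ and $\B=\Id$ on $\R$ show. The same holds if $\sum\beta_n<\infty$. We may therefore assume that both sums diverge.

\begin{proof}[Proof of Theorem~\ref{t:main}]
After rescaling, the sufficiency of \eqref{C} is Corollary~\ref{c:conv}, for any number of operators. Necessity follows from Lemma~\ref{l:windows}$(b)$ and Proposition~\ref{p:windows}. For more than two operators, add zero operators to the example.
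\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:two}]
In case $(i)$, Proposition~\ref{p:smooth} gives $\res(x_n)\to0$. Part $(ii)$ follows from Lemma~\ref{l:windows}$(a)$ and Proposition~\ref{p:windows}. For $(iii)$, apply Proposition~\ref{p:ratio} to $\lambda_n=\max\{\ell_n,1/n\}$.
\end{proof}

\section{The case of subdifferentials}\label{s:convex}

\subsection{Sufficiency in Theorem~\ref{t:convex}}

Let $\A=\partial\varphi$ and $\B=\partial\psi$, where $\varphi,\psi\ge0$ vanish at $p$. As in \cite{AP,BCR}, we view \eqref{AR} as alternating minimization and put
\[
\Phi_n:=\beta_n\varphi(y_n)+\mu_n\psi(x_{n+1})+\tfrac12\norm{y_n-x_{n+1}}^2.
\]
The minimizing properties of $x_{n+2}$ and then of $y_{n+1}$ give
\[
\Phi_{n+1}\le\beta_{n+1}\varphi(y_n)+\mu_{n+1}\psi(x_{n+1})+\tfrac12\norm{y_n-x_{n+1}}^2\le\Phi_n.
\]
The subgradient inequalities, evaluated at $p$, give $2\Phi_n\le\norm{x_n-p}^2-\norm{x_{n+1}-p}^2$. Thus $(\Phi_n)$ is nonincreasing and summable, and so $n\Phi_n\to0$. If $\inf n\min\{\beta_n,\mu_n\}>0$, then $\varphi(y_n)\to0$ and $\psi(x_n)\to0$. Since $D_n\to0$, weak lower semicontinuity shows that all weak cluster points of $(x_n)$ minimize both functions. Weak convergence follows.

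\subsection{Necessity in Theorem~\ref{t:convex}}

By Remark~\ref{r:roles} it is enough to prove the following.

\begin{proposition}
Let $(\mu_n)$ be nonincreasing with $\liminf n\mu_n=0$. There are return times and a lower semicontinuous convex function $\psi:H\to[0,\infty]$ with $\psi(0)=0$ such that Lemma~\ref{l:shadow} applies to $\B=\partial\psi$.
\end{proposition}
\begin{proof}
\emph{Parameters.} Let $\eta\in(0,1)$ be small, and put $\alpha_j:=\eta2^{-j}$ and $L_j:=\lceil2\exp(80\omega/\alpha_j)\rceil$ for $j\ge1$. Start with $L_0=N_0=d_0=G_1=1$. Given $G_j$ and $d_{j-1}$, choose an integer $N_j\ge L_{j-1}N_{j-1}$ such that, with $d_j:=\alpha_j\exp(-1)((L_j+1)N_j)^{-1/2}$,
\begin{equation}\label{e:N}
G_jL_jN_j\mu_{N_j}\le\alpha_j,\qquad\big(d_j^{-1/N_j}-1\big)^{1/2}+N_j^{-1/2}\le\frac{d_{j-1}}2,\qquad d_jd_{j-1}\ge2G_j\mu_{N_j}.
\end{equation}
All three conditions hold if $N_j$ is large and $N_j\mu_{N_j}$ is small. Then put $G_{j+1}:=G_j+1/\mu_{L_jN_j}$ and $W_j:=(N_j,L_jN_j]$.

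\emph{Heights and speeds.} For $n\ge0$ define
\[
h_n:=\sum_{j\ge1}h_n^{(j)},\qquad h_n^{(j)}:=\frac{\alpha_j}{\sqrt{n+N_j}}\exp\Big(-\frac n{L_jN_j}\Big).
\]
Each summand is strictly decreasing and log-convex in $n$, hence so is $(h_n)$. We have $h_0\le\eta$ and $\sum_n(h_n^{(j)})^2\le\alpha_j^2(2+\ln L_j)=O(\alpha_j)$. Minkowski's inequality gives $\sum h_n^2=O(\eta)$. For $n\ge1$ put
\[
m_n:=\omega(h_{n-1}/h_n-1)^{1/2},\qquad r_n:=h_nm_n/\omega^2,\qquad\theta_n:=r_1+\dots+r_n.
\]
The sequence $(m_n)$ is nonincreasing and $m_nr_n=h_{n-1}-h_n$. Therefore
\begin{equation}\label{e:polygon}
h_n-h_l\le m_n(\theta_l-\theta_n)\qquad\text{for all }l,n\ge1.
\end{equation}
Also $\omega^2r_n^2=h_n(h_{n-1}-h_n)$, so $\sum r_n^2\le\eta^2/\omega^2$. For $n\in W_j$, keeping only the $j$-th summand in both factors gives
\[
\omega^2r_n^2\ge\frac{(h_n^{(j)})^2}{2(n+N_j)},\qquad\text{and hence}\qquad r_n\ge\frac{\alpha_j}{8\omega n}.
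\]
Consequently $\sum_{W_j}r_n\ge\alpha_j\ln(L_j/2)/(8\omega)\ge10$. The numbers $t_j:=\theta_{N_j}+5$ can thus serve as return times, and $|\theta_n-t_j|<3$ implies $n\in W_j$.

For $n\in W_j$ we have $d_j\le h_n\le N_j^{-1/2}$, and log-convexity gives $(h_{n-1}/h_n)^n\le h_0/h_n\le1/d_j$. By \eqref{e:N},
\begin{equation}\label{e:flat}
m_n/\omega+h_n\le d_{j-1}/2\le1\qquad(n\in W_j).
\end{equation}

\emph{The function.} Put $z_n:=\gamma(\theta_n)+h_n\e$, $\kappa_n:=h_n/\mu_n$ and
\[
\nu_n:=-\frac{m_n}{\omega^2}\gamma'(\theta_n)+Ch_n\gamma(\theta_n)-\e.
\]
If $|\theta_n-t_j|<3$ for some $j$, put
\[
\psi_n:=G_j\chi(\theta_n-t_j),\qquad q_n:=G_j\Big(\frac{\chi'(\theta_n-t_j)}{\omega^2}\gamma'(\theta_n)+C\gamma(\theta_n)\Big).
\]
Otherwise put $\psi_n:=0$ and $q_n:=0$. With $b_n:=\kappa_n\nu_n+q_n$, define
\[
\psi(x):=\max\Big\{0,\ \sup_{n\ge1}\big(\psi_n+\ip{b_n,x-z_n}\big)\Big\}.
\]
This function is convex and lower semicontinuous. Since $C\ge1$, we have $\ip{b_n,z_n}\ge\psi_n$, so $\psi(0)=0$. To obtain $\psi(z_n)=\psi_n$ and $b_n\in\partial\psi(z_n)$, it suffices to show that
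\begin{equation}\label{e:interp}
\psi_n+\ip{b_n,z_l-z_n}\le\psi_l\qquad\text{for all }l,n\ge1.
\end{equation}

Suppose first that $(\theta_n,\theta_l)$ is not exceptional, and let $u:=\theta_l-\theta_n$. By \eqref{e:gram},
\[
\ip{\nu_n,z_l-z_n}=-m_nu\,a(u)-Ch_n(1-g(u))+h_n-h_l.
\]
A convex combination of \eqref{e:polygon} and $h_n-h_l\le h_n$ gives $h_n-h_l\le a(u)m_nu+(1-a(u))h_n$. So this inner product is nonpositive by \eqref{e:C}. If $|\theta_n-t_j|<3$, then \eqref{e:C} with $v:=\theta_n-t_j$ also yields
\[
\psi_n+\ip{q_n,z_l-z_n}=G_j\big(\chi(v)+\chi'(v)u\,a(u)-C(1-g(u))\big)\le G_j\chi(v+u)\le\psi_l.
\]
For all other $n$ the left-hand side is $0\le\psi_l$. Hence \eqref{e:interp} holds.

Now let the pair be exceptional, with $n\in W_j$, $l\in W_i$ and $i\ne j$. Then $\psi_n=G_j$, $\psi_l=G_i$ and $q_n=CG_j\gamma(\theta_n)$. The left-hand side of \eqref{e:interp} is therefore at most
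\[
G_j+\kappa_n(m_n/\omega+h_n-h_l),\qquad\text{where}\quad d_j/\mu_{N_j}\le\kappa_n\le1/\mu_{L_jN_j}.
\]
If $i>j$, this is at most $G_{j+1}\le G_i$ by \eqref{e:flat}. If $i<j$, then $h_l\ge d_{j-1}$, and by \eqref{e:flat} and \eqref{e:N} it is at most $G_j-\kappa_nd_{j-1}/2\le0$. This completes the proof of \eqref{e:interp}.

\emph{Conclusion.} The subgradient $b_n$ has the form required in Lemma~\ref{l:shadow}, with $v_n=C\kappa_nh_n\gamma(\theta_n)+q_n$ and $h_n-\mu_n\kappa_n=0$. By \eqref{e:N},
\[
\sum_n\mu_n\norm{v_n}\le C\sum_nh_n^2+O\Big(\sum_jG_jL_jN_j\mu_{N_j}\Big)=O(\eta).
\]
The implied constants depend only on $\xi$ and $\chi$. Hence \eqref{e:budget} holds for small $\eta$.
\end{proof}

\section{Final remarks}\label{s:final}

The gap between Theorems~\ref{t:BL} and~\ref{t:main} is an infinite-dimensional phenomenon. If $\sum\min\{\beta_n,\mu_n\}^2=\infty$, then \eqref{e:res} and \eqref{e:energy} give $\liminf\res(x_n)=0$. In finite dimension this produces a cluster point which is a common zero, and Fej\'er monotonicity forces convergence. In Hilbert space it produces only a weak cluster point. This does not prevent the rare excursions towards $w$ constructed in Proposition~\ref{p:windows}.

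That construction also explains the form of \eqref{C}. By \eqref{e:energy}, an orbit can afford to move until step $n$ at a speed of order $S_n^{-1/2}$, measured in the time $\sum\lambda_k$. An excursion then lasts about $\sqrt{S_n}/\lambda_n$ steps, each of which contributes about $\lambda_n^2$ to $\sum D_k^2$. Its cost is of order $\lambda_n\sqrt{S_n}$, and \eqref{C} says that this cost never becomes small.

Some regularity hypothesis is needed in Theorem~\ref{t:main}. Let $\lambda_n=1$ for even $n$ and $\lambda_n=1/n$ for odd $n$. Then \eqref{C} fails, but $D_n\to0$ implies $\res(x_n)\to0$, so these step sizes are admissible. The obstruction in Proposition~\ref{p:windows} requires no regularity. We do not have a characterization of admissibility for completely arbitrary sequences.

\end{document}
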